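\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Does a Product of Mixtures\\ Need All of Its Components?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mont\'ufar and Morton that a mixture of product distributions needs exponentially many components in order to contain a restricted Boltzmann machine (RBM). The proof applies the pigeonhole principle to one explicit distribution and one antichain of binary vectors. It shows that an RBM with $n$ visible and $m$ hidden units needs exactly $2^m$ components whenever $m+\log_2(m+1)\leq n$. The range in the original theorem is $m\leq\frac34 n$, up to rounding. Three small cases of that theorem lie outside the new range and are checked directly.
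\end{abstract}

\section{Introduction}

An entry-wise product of $m$ mixtures, each of two product distributions, can be multiplied out to a single mixture with $2^m$ components. The mixture looks much larger than the product it came from, and one would like to know whether its size is forced. For $n$ binary variables, the products in question make up the restricted Boltzmann machine model $\RBM_{n,m}$ (Definition~\ref{def:rbm}), and the mixtures of $k$ product distributions make up the model $\Mcal_{n,k}$ (Definition~\ref{def:mix}).

\begin{problem}
How large is $k(n,m):=\min\{k\colon \Mcal_{n,k}\supseteq\RBM_{n,m}\}$?
\end{problem}

Here and below, $n\geq1$ and $m\geq0$ are integers. Our purpose is to give a simpler proof of the answer found by Mont\'ufar and Morton~\cite[Theorem~1.2]{MM}, in the following form.

\begin{theorem}\label{thm:main}
Let $l=\frac34 n$ if $n\geq16$, and $l=3\lfloor n/4\rfloor$ otherwise. Then
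\[
\min\{m,l\}\;\leq\;\log_2 k(n,m)\;\leq\;\min\{m,n-1\}.
\]
In particular, $k(n,m)=2^m$ for $m\leq l$. For a fixed ratio $0<m/n<\infty$, the RBM has $nm+n+m=\Theta(n^2)$ parameters, and the smallest mixture of products containing it has $(n+1)k(n,m)-1=2^{\Theta(n)}$.
\end{theorem}

The statement in~\cite{MM} has $l=\frac34n$ for all $n$, while the result it summarizes, \cite[Theorem~4.2]{MM}, has $l=3\lfloor n/4\rfloor$ for all $n$. Some rounding is necessary for small $n$: we have $\frac34n>n-1$ when $n\leq3$, and Seigal and Mont\'ufar~\cite{SM} showed that $\RBM_{3,2}=\Mcal_{3,3}$. Remark~\ref{rem:rounding} removes the rounding for all $n\geq4$ other than $5,6,7,11$. For these four values the unrounded statement is proved neither in~\cite{MM} nor here.

The original proof counts strong modes and produces them from point configurations called zonosets. We use instead the identity $q(x)q(y)=q(x\cap y)q(x\cup y)$, which holds for every product distribution $q$. We write down an RBM distribution that violates it by a large factor at every pair from a set of $2^m$ states. No mixture component can then account for two of these states. This gives the following result.

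\begin{theorem}\label{thm:log}
If $m+1\leq 2^{n-m}$, then $k(n,m)=2^m$. Consequently, for all $n\geq 2$ and all~$m$,
\[
\log_2k(n,m)\geq\min\{m,\;n-\lceil\log_2n\rceil\}.
\]
\end{theorem}

Thus the constant $\frac34$ can be replaced by $1-o(1)$. The only cases of the equality $k(n,m)=2^m$ in Theorem~\ref{thm:main} not covered by Theorem~\ref{thm:log} are $(n,m)=(4,3)$, $(8,6)$, and $(12,9)$. For these we keep the four-variable example of~\cite{MM} and verify it by a short calculation. None of the proofs depends on a cited result.

\bigskip

Section~\ref{sec:models} defines the models and gives the upper bounds. Section~\ref{sec:comb} contains the new argument. Section~\ref{sec:size} deduces the two theorems, and Section~\ref{sec:discussion} compares the old and new proofs.

\section{Mixtures, products, and upper bounds}\label{sec:models}

We identify $x\in\{0,1\}^n$ with the set $\{i\colon x_i=1\}\subseteq[n]=\{1,\ldots,n\}$, so that $|x|$ is its number of ones. A \emph{product function} is a function $q(x)=q_1(x_1)\cdots q_n(x_n)$ on $\{0,1\}^n$ with all $q_i\geq0$.

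\begin{definition}\label{def:mix}
The \emph{mixture of products} $\Mcal_{n,k}$ consists of the probability distributions on $\{0,1\}^n$ that are sums of $k$ product functions.
\end{definition}

This set is closed, because it is the continuous image of a compact set, namely the choices of $k$ product distributions and $k$ mixture weights.

\begin{definition}\label{def:rbm}
The model $\RBM_{n,m}$ is the closure of the set of distributions proportional to
\begin{equation}\label{eq:rbm}
\sum_{h\in\{0,1\}^m}e^{h^\top Wx+B^\top x+C^\top h}
=e^{B^\top x}\prod_{j\in[m]}\bigl(1+e^{W_jx+C_j}\bigr),
\end{equation}
where $B\in\R^n$, $C\in\R^m$, and $W\in\R^{m\times n}$ has rows $W_j$.
\end{definition}

The next facts are standard; see~\cite[Section~2]{MM} and, for the bound $2^{n-1}$, \cite{Mon}.

\begin{proposition}\label{prop:basic}\mbox{}
\begin{enumerate}
\item The model $\RBM_{n,m}$ contains every distribution proportional to $q\prod_{j\in[m]}(r^{(j)}+s^{(j)})$, where $q$, $r^{(j)}$, and $s^{(j)}$ are product functions.
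\item The number $k(n,m)$ is non-decreasing in $m$ and is at most $\min\{2^m,2^{n-1}\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
A positive product function is the exponential of an affine function. So if all the given functions are positive, factoring out the $r^{(j)}$ gives a multiple of~\eqref{eq:rbm}. The general case follows by taking limits.

Monotonicity holds because a hidden unit with zero weights has no effect. The left side of~\eqref{eq:rbm} is a sum of $2^m$ product functions, and $\Mcal_{n,2^m}$ is closed. Finally, any distribution is the sum of its restrictions to $2^{n-1}$ parallel edges of the cube, and these restrictions are product functions.
\end{proof}

\section{A combinatorial perspective}\label{sec:comb}

In this section we show that certain antichains bound $k(n,m)$ from below, and we exhibit one with $2^m$ elements.

\subsection{Fooling sets for mixtures of products}

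Every product function satisfies
\begin{equation}\label{eq:lattice}
q(x)\,q(y)=q(x\cap y)\,q(x\cup y),
\end{equation}
since coordinate $i$ contributes $q_i(x_i)q_i(y_i)$ to both sides. This yields a quantitative form of the fooling set bound for non-negative rank, see~\cite{FKPT}. Cartwright and Chan~\cite[Proposition~1]{CC} give the corresponding argument for tropical ranks.

\begin{lemma}\label{lem:fool}
Let $f$ be a positive function on $\{0,1\}^n$, and let $\Ccal\subseteq\{0,1\}^n$ satisfy
\[
|\Ccal|^2\,f(x\cap y)\,f(x\cup y)\leq f(x)\,f(y)\quad\text{for all distinct }x,y\in\Ccal.
\]
If $f$ is a sum of $k$ product functions, then $k\geq|\Ccal|$.
\end{lemma}

\begin{proof}
At each point, some summand is at least $f/k$. If $k<|\Ccal|$, then the same summand $q$ does this at two distinct points $x,y\in\Ccal$. By~\eqref{eq:lattice} and $q\leq f$,
\[
f(x)f(y)\leq k^2q(x)q(y)=k^2q(x\cap y)q(x\cup y)\leq k^2f(x\cap y)f(x\cup y)<f(x)f(y),
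\]
a contradiction.
\end{proof}

\subsection{Antichains and RBMs}

An \emph{antichain} is a family of sets none of which contains another. Antichains were related to secant varieties by Sturmfels and Sullivant~\cite[Corollary~3.9]{SS}. In the next proof each hidden unit couples one visible variable to all the others, a device that appears in the work of Mont\'ufar and Rauh~\cite[Lemma~5]{MR}.

\begin{proposition}\label{prop:antichain}
Let $m\leq n$, and let $\Ccal\subseteq\{0,1\}^n$ be a non-empty antichain in which no two elements have the same first $m$ coordinates. Then $k(n,m)\geq|\Ccal|$.
\end{proposition}

\begin{proof}
Put $\eps=|\Ccal|^{-2}$ and
\begin{equation}\label{eq:witness}
f(x)=\prod_{j\in[m]}\bigl((1-x_j)+x_j\,\eps^{|x|}\bigr)=\eps^{E(x)},
\qquad E(x)=|x|\cdot|x\cap[m]|.
\end{equation}
Both $1-x_j$ and $x_j\eps^{|x|}$ are product functions, so $f$ is proportional to a distribution in $\RBM_{n,m}$ by Proposition~\ref{prop:basic}.

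Let $x,y\in\Ccal$ be distinct, and write $X=x\setminus y$ and $Y=y\setminus x$. Expanding the products gives
\[
E(x\cap y)+E(x\cup y)-E(x)-E(y)=|X|\cdot|Y\cap[m]|+|Y|\cdot|X\cap[m]|.
\]
By assumption $X$ and $Y$ are both non-empty and one of them meets $[m]$, so the right side is at least $1$. Hence $f(x\cap y)f(x\cup y)\leq\eps f(x)f(y)$, and Lemma~\ref{lem:fool} applies.
\end{proof}

\subsection{Berger codes}

The antichain we need was introduced by Berger~\cite{Berger} for detecting errors in asymmetric channels.

\begin{lemma}\label{lem:berger}
Let $m+1\leq2^{n-m}$. Append to each $u\in\{0,1\}^m$ the number $m-|u|$, written with $n-m$ binary digits. The resulting $2^m$ vectors form an antichain in $\{0,1\}^n$.
\end{lemma}

\begin{proof}
If the vector obtained from $u$ were properly contained in the one obtained from $v$, then $u\subsetneq v$ and so $m-|u|>m-|v|$. But every binary digit of $m-|u|$ would be at most the corresponding digit of $m-|v|$, which is impossible.
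\end{proof}

\section{Size of the smallest mixture}\label{sec:size}

\subsection{When are all components needed?}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Proposition~\ref{prop:antichain} and Lemma~\ref{lem:berger} give $k(n,m)\geq2^m$, and Proposition~\ref{prop:basic} gives the reverse inequality. If $n\geq2$ and $m\leq n-\lceil\log_2n\rceil$, then $m+1\leq n\leq2^{n-m}$. The second claim follows by monotonicity in $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:basic} it suffices to show that $k(n,m)\geq2^m$ for $m\leq\lceil l\rceil$. Put $b=\lfloor n/4\rfloor$.

If $n\geq16$, then $b\geq4$ and $m\leq n-b\leq 3b+3$. Hence $m+1\leq3b+4\leq2^b\leq2^{n-m}$, and Theorem~\ref{thm:log} applies.

If $n\leq15$, then $m\leq3b$. Unless $(n,m)=(4b,3b)$, we have $m+1\leq3b+1\leq2^{b+1}\leq2^{n-m}$, and Theorem~\ref{thm:log} applies again. The pairs $(4,3)$, $(8,6)$, and $(12,9)$ are covered by Proposition~\ref{prop:parity} below.
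\end{proof}

\subsection{What happens in the three remaining cases?}

Here we follow Mont\'ufar and Morton, who found that three hidden units represent the parity of four bits~\cite[Example~3.25]{MM}. Only the verification is different. Theorem~\ref{thm:main} needs just the case $m=3b$ of the next statement. We include larger $m$ in order to recover the additive term in~\cite[Theorem~4.2]{MM}, which comes from adding point masses as in~\cite{LRB}.

\begin{proposition}\label{prop:parity}
If $b=\lfloor n/4\rfloor$ and $m\geq3b$, then $k(n,m)\geq L:=\min\{8^b+m-3b,\;2^{n-1}\}$.
\end{proposition}

\begin{proof}
Write $d_H$ for the Hamming distance. For $z\in\{0,1\}^4$ and $\eps>0$ let
\begin{equation}\label{eq:parity}
g_\eps(z)=\prod_{a\in\{1100,\,1010,\,1001\}}\bigl(\eps^{\,d_H(z,a)-1}+\eps^{\,3-d_H(z,a)}\bigr).
\end{equation}
Each summand is a product function. If $|z|$ is odd, every factor equals $1+\eps^2$. If $|z|$ is even, two factors equal $2\eps$ and the third equals $2\eps$ or $\eps^{-1}+\eps^3$. So $g_\eps$ tends to the indicator of odd parity as $\eps\to0$.

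Let $f_\eps$ be the product of $b$ copies of $g_\eps$ on disjoint blocks of coordinates and of $\eps^{x_i}$ for each leftover coordinate $i$. It tends to the indicator of a set $S$ of $8^b$ vectors of equal parity. Choose a set $T$ of $L-8^b\leq m-3b$ further vectors of that parity, and let $\delta_t$ be the indicator of $t$. Then
\[
f_\eps\prod_{t\in T}\bigl(1+\delta_t/f_\eps(t)\bigr)=f_\eps+\sum_{t\in T}\delta_t,
\]
so by Proposition~\ref{prop:basic} the closed set $\RBM_{n,m}$ contains the uniform distribution on $S\cup T$. The support of a non-zero product function is a face of the cube, and a face with constant parity is a single vertex. This distribution therefore needs $L$ components.
\end{proof}

\begin{remark}
The side statements of~\cite[Theorem~4.2 and Remark~4.3]{MM} can be read from the same formula. A \emph{strong mode} is a state more probable than all its neighbors together, so the distribution above has $L$ strong modes. For $m<3b$ one obtains $2^m$ strong modes by deleting the second summand from $3b-m$ of the factors~\eqref{eq:parity}. Each deletion saves a hidden unit and halves $S$, because the eight odd vectors $z$ realize all eight distance triples in $\{1,3\}^3$. If two coordinates $i,j$ are left over, replacing $\eps^{x_i+x_j}$ by $x_ix_j+(1-x_i)(1-x_j)$ costs a hidden unit and doubles $S$. Hence $k(n,3b+1)=2^{3b+1}$ for $n\geq4b+2$.
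\end{remark}

\begin{remark}\label{rem:rounding}
Theorem~\ref{thm:main} involves no rounding for $n=4,8,12$. It also holds with $l=\frac34n$ for $n=9,10,13,14,15$. For these $n$, Theorem~\ref{thm:log} covers all $m\leq\frac34n$. For $m=\lceil\frac34n\rceil$, put $w=2^{n-m}+1$ and append $w-|u|$ in binary to each $u\in\{0,1\}^m$ with $2\leq|u|\leq w$. As in Lemma~\ref{lem:berger}, this gives an antichain. Its size is $112$, $210$, $1012$, $2024$, and $4004$, respectively, which exceeds $2^{3n/4}$ in each case. Now apply Proposition~\ref{prop:antichain}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof in~\cite{MM} bounds the number of strong modes of a mixture, obtains strong modes of an RBM from zonosets whose points have equal $\ell_1$-norm, exhibits such a zonoset in $\R^4$, and repeats it in blocks with weights tending to infinity. Outside three small cases, all of this is replaced by the function~\eqref{eq:witness} and the pigeonhole principle.

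The two proofs also explain the two ranges of $m$. The block construction spends one extra visible unit for every three hidden units, which is the source of the constant $\frac34$. A Berger code shares $\lceil\log_2(m+1)\rceil$ extra units among all $m$ hidden units. We can use it because Lemma~\ref{lem:fool} does not ask the code words to be local maxima. Indeed, the function~\eqref{eq:witness} is non-increasing in every coordinate. On the other hand, our distribution for the Berger code lies within total variation distance $2^{-m}$ of a product distribution, so Theorem~\ref{thm:log} concerns exact containment and says little about approximation.

We leave the following questions open.
\begin{itemize}
\item What is the largest $m$ with $k(n,m)=2^m$? For $n\geq2$ it lies between $n-\lceil\log_2n\rceil$ and $n-1$.
\item What is the order of $k(n,n-1)$? Proposition~\ref{prop:antichain}, applied to the sets of size $\lfloor n/2\rfloor$, gives $k(n,n-1)\geq\binom{n}{\lfloor n/2\rfloor}$, which is within a factor $O(\sqrt n)$ of the upper bound.
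\item Does Theorem~\ref{thm:main} hold with $l=\frac34n$ for $n=5,6,7,11$?
\end{itemize}

\end{document}
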